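# It Takes Three: Making Verification the Cheapest Option in the Verifier's Dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer-prediction solutions to the Verifier's Dilemma treat verification as one indivisible action. A real verifier runs a program, and she may drop any step that matters only when the proof is invalid. We study one-phase verification of arithmetic circuits over large finite fields, where verifiers choose arbitrary programs and pay per query. Prescribed tasks use only public randomness, and the contract never sees the proof. We call a mechanism *rigid* if every best response, even under the belief that nobody cheats, gives the honest reports on all proofs, valid or not.

Suppose that $f$ of the $n$ verifiers are malicious and that any $t$ others may share their work and payments. We prove that a rigid, collusion-proof mechanism deciding validity exists if and only if $n\ge 2t+2f+1$. This holds when queries are memory reads and the prover posts a prescribed random encoding. It also holds when queries are linear forms and the prior's transcripts affinely span the transcript space, and then no flags or encoding are needed. With $n\ge 3t+2f+1$ and free affine operations, one multiplication per gate suffices. Our mechanisms pay exactly the verification cost and need a stake worth two queries.

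## 1. Introduction

A blockchain that outsources a computation needs someone to check the result. If checking deters all cheating, a checker expects to find nothing and would rather save the effort. This is the Verifier's Dilemma (Luu et al. 2015), and it is most serious when checking is expensive, as in decentralized AI.

Zhao, Chen, and Zhou (2024) proposed a one-phase solution that needs no ground truth. Honest proofs carry random *flags*, and a peer-prediction rule rewards verifiers whose observations are suitably correlated. Their model has a single costly action, which reveals both the flag and any cheating. Paying for the flag therefore also buys the check.

A verifier who writes her own program can try to separate the two. When she pays for each bit she reads, she always does.

**Proposition 1 (The Dilemma Survives Flags).** *Suppose that a verifier pays a positive price for each bit she reads and believes that the proof is valid. Under any flag distribution and any scoring rule, every report that a best response can send on an invalid proof is also one that it can send on a valid proof.*

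The proof is deferred to Appendix A.1. In particular, a report reserved for dishonest proofs is never sent. Two challenges therefore remain.

- **Shortcuts.** Rewards constrain a program only on the proofs that occur. Security depends on its behavior on the proofs that do not.
- **Shared work.** Verifiers with the same task can perform it once and copy the result. Zhao et al. call resistance to coalitions that pool observations and payments *strong side-contract-proofness* (strong-SCP). They show that pairwise rules strictly favoring agreement lack it, and they conjecture a general impossibility for single-task mechanisms.

We meet both challenges by making the shortcut itself perform the check. Suppose that the prover claims $ab=c$, and let $\rho,\sigma$ be public random numbers. Verifier $\alpha\in\{1,2,3\}$ is asked for

$$z_\alpha=(a+\alpha\rho)(b+\alpha\sigma)-c .$$

When the claim is true, this equals $\alpha(a\sigma+b\rho)+\alpha^2\rho\sigma$. That expression needs two multiplications if $c$ is ignored and only one if $c$ is used. A lazy verifier therefore relies on the claim. She tests nothing herself, but the contract can compute

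$$3z_1-3z_2+z_3=ab-c .$$

We extend this effect to whole circuits, arbitrary adaptive programs and coalitions, and we determine how many verifiers are needed.

### 1.1. Our Contribution

We call a mechanism *rigid* if every best response gives the honest reports on every proof, including proofs of prior probability zero. Section 3 gives the formal definitions. We consider one-phase mechanisms whose prescribed tasks use only public randomness and whose contract sees only the reports and a public seed.

**Theorem 1 (Exact Threshold).** *Consider an arithmetic circuit over a sufficiently large finite field and a prior on its valid transcripts. Assume either that*

- *queries are memory reads, and the honest prover encodes the transcript as the mechanism prescribes; or that*
- *queries are linear forms, and the prior's support affinely spans the transcript space.*

*A complete, sound and rigid mechanism that is strong-SCP for coalitions of size $t\ge1$ in the presence of $f$ malicious verifiers exists if and only if $n\ge 2t+2f+1$.*

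With no collusion and no malicious players, it takes three. The theorem combines the following results.

1. **An impossibility for all scoring rules and flags** (Section 4). If $n\le 2t+2f$, every complete strong-SCP mechanism has best responses under which the malicious verifiers can get every proof accepted.
2. **Flag-free mechanisms** (Section 5). With linear queries, the prover posts only the plain transcript. Honesty is optimal at every cheating rate. Under the spanning condition, a program's *average* loss on the prior bounds its *worst-case* probability of misreporting.
3. **A mechanism that charges every read** (Section 6). With an encoded transcript, rigidity holds for memory reads and also for circuit size.

| Mechanism | Unit of cost | Flags | Collusion | Verifiers | Cost per verifier |
|---|---|---|---|---|---|
| Zhao et al. | whole observation | yes | beliefs not shared | $O(t+f)$, constant depends on the test | one observation |
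| Theorem 3(a) | multiplication or output | no | strong-SCP | $3t+2f+1$ | $m+1$ |
| Theorem 3(b) | linear query | no | strong-SCP | $2t+2f+1$ | $m+t+2$ |
| Theorem 4 | memory read | yes | strong-SCP | $2t+2f+1$ | $\le 2(N+3m)$ |

*Table 1. The circuit has $m$ multiplications and a transcript of length $N$. The first row allows noisy observations. The others require exact arithmetic.*

Our verifiers receive different tasks, so these results do not decide the conjecture of Zhao et al. for conditionally i.i.d. observations. They show that the obstacle disappears when the tasks can be designed.

## 2. Background and Related Work

Effort in outsourced computation is commonly induced by planting something to find, such as ringers (Golle and Mironov 2001), forced errors (Teutsch and Reitwießner 2017) or flags (Zhao et al. 2024). Another approach asks for a personalized digest of the execution trace (Drake 2018, Sheng et al. 2024). Anyone who is given the trace can produce such a digest, and Sheng et al. deter sharing through whistleblower rewards. Rational proofs (Azar and Micali 2012) and refereed mechanisms (Kong et al. 2019) let the referee examine part of the computation. In our flag-free mechanisms the trace is public and the contract examines none of it.

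Peer prediction was introduced by Miller et al. (2005). Jurca and Faltings (2009) and Han et al. (2025) study collusion for a given signal distribution. Treating programs as strategies follows Halpern and Pass (2015). Combining rational coalitions with faulty players follows Abraham et al. (2006), who obtain thresholds of a similar form for implementing mediators.

The algebra in our mechanisms is standard. We use secret sharing (Shamir 1979), products of shares (Ben-Or et al. 1988) and random self-reduction (Beaver and Feigenbaum 1990). Björklund and Kaski (2016) distribute computations as Reed–Solomon codewords, and Ball et al. (2018) use self-reduction to obtain proofs of work that resist amortization. Section 6 adapts the distributed proofs of Boneh et al. (2019) and the test of Gennaro et al. (2013). Bounding multiplications through isotropic subspaces is classical (see Bürgisser et al. 1997).

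To our knowledge, the new contributions are rigidity, the inequality between average loss and worst-case error, and the matching bound on the number of verifiers. A lower bound on work would not be enough. We must also show that every program meeting the bound behaves correctly on inputs it never expects.

## 3. Basic Modeling of Verification Games with Divisible Work

Fix integers $t\ge1$ and $f\ge0$, a field $\mathbb F$ of size $q>n$, and distinct nonzero points $\alpha_1,\dots,\alpha_n\in\mathbb F$.

**Transcripts.** The computation is an arithmetic circuit with $m\ge1$ multiplication gates. A transcript $w\in\mathbb F^N$ lists the inputs and the claimed products. It is *valid* if

$$a_g(w)\,b_g(w)=c_g(w),\qquad g=1,\dots,m. \tag{1}$$

Here $c_g(w)$ is the coordinate of gate $g$, and $a_g,b_g$ are affine functions of earlier coordinates.

**Instances and seeds.** The *instance* $y$ is a vector over $\mathbb F$. It consists of what the prover posts and any long public random string. The mechanism specifies this format, including a nonempty class of invalid instances. Afterwards a *seed* $\lambda$ is drawn uniformly from a finite set, independently of $y$. Everyone knows $\lambda$ for free. Following Zhao et al., we call a prior *principal* if it is supported on valid instances.

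### 3.1. Programs and Costs

A deterministic program gives a finite decision tree for each seed. Each internal node queries $y$ at cost one, and each leaf carries reports. A program may also randomize over deterministic programs. We use two query families.

- **Memory reads.** A query returns one coordinate, or *cell*, of $y$. This is the cell-probe model.
- **Linear queries.** A query returns any linear form in $y$.

Linear queries capture the standard nonscalar cost of algebraic programs. In that measure affine operations are free, while each multiplication, division, test and output costs one. To simulate such a program, query one factor of each product, each divisor, each tested value and each output. Given the answers so far, every register remains an affine form in $y$. The simulating tree therefore costs no more than the program.

### 3.2. Incentive Guarantees

A mechanism prescribes a deterministic *honest program* for each verifier $i$, with report $h_i(y,\lambda)$. It also specifies rewards $R_i(z,\lambda)$ and a rule for accepting the proof. Both depend only on the report profile $z$ and the seed.

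**Definition 1 (Completeness and Soundness).** A mechanism is *complete* if, for every valid instance and seed, it accepts every profile that differs from the honest one in at most $f$ reports. It is *$\eta$-sound* if, for every invalid instance, the probability over $\lambda$ that some such profile is accepted is at most $\eta$. It is *sound* if this holds for some $\eta<1$.

A malicious strategy consists of at most $f$ verifiers whose reports are arbitrary functions of $(y,\lambda)$. A coalition $C$, disjoint from them, runs one program $P$ that produces all its reports. With the remaining verifiers honest, its utility is

$$u_C(P)=\mathbb E\Big[\sum_{i\in C}R_i(z,\lambda)-\operatorname{cost}(P)\Big].$$

A maximizer of $u_C$ is a *best response*.

**Definition 2 (Strong-SCP and Rigidity).** A mechanism is *$(t,f)$-strong-SCP* if, for every $|C|\le t$ and every malicious strategy, running the members' honest programs separately is a best response. It is *rigid* if, in all these cases, every best response outputs $h_C(y,\lambda)$ with probability one for every instance $y$ and seed $\lambda$.

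Under an $\eta$-sound rigid mechanism, the non-malicious verifiers may be split into any number of coalitions of size at most $t$. Whichever best responses they choose, an invalid instance passes with probability at most $\eta$.

## 4. Impossibility below the Threshold

If two coalitions make up the whole committee, the one with the more expensive task can run the other's program instead. It then learns everything against which it will be scored. The next theorem extends this idea to malicious players.

**Theorem 2.** *Let $n\le 2t+2f$. Fix any query family and any principal prior, and let a mechanism be complete and $(t,f)$-strong-SCP. There are disjoint coalitions $A,B$ of size at most $t$, a malicious strategy, and best responses $P_A,P_B$ with the following property. When these are all played and the remaining verifiers are honest, every instance is accepted for every seed.*

*In particular, the mechanism cannot be both rigid and sound.*

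The proof is deferred to Appendix A.2. It places no restriction on the flags, the stakes or the length of reports.

## 5. Flag-Free Mechanisms via Public Masks

### 5.1. The Decoding Scoring Rule

Suppose that each honest program costs $\kappa$ and that the honest reports are the values at $\alpha_1,\dots,\alpha_n$ of a vector polynomial of degree at most $d$. Assume

$$n\ge d+t+2f+1,\qquad q\ge 2\kappa+4. \tag{2}$$

The contract looks for a polynomial of degree at most $d$ that agrees with at least $n-f$ reports. By (2) there is at most one. Verifiers who agree with it receive $\kappa$, and the others pay $2$. If there is no such polynomial, everyone pays $2$ and the proof is rejected.

We will use three facts about this rule.

- **(D1)** If at most $f$ reports are wrong, the honest polynomial is decoded. An honest verifier then has utility zero.
- **(D2)** If at most $t+f$ reports are wrong, no wrong report is rewarded. Indeed, a decoded polynomial agrees with at least $n-t-2f\ge d+1$ honest reports.
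- **(D3)** In the situation of (D2), a report that is right with probability at most $2/q$ earns at most $-2+2(\kappa+2)/q\le-1$ in expectation.

### 5.2. Two Masked Tasks

The instance is $y=(w,r)$. The prover posts $w$, and then a uniformly random vector $r$ of *masks* is published. A *mask polynomial* has degree at most $t$ and zero constant term. Its $t$ coefficients are coordinates of $r$ that are used nowhere else. The seed $\lambda$ is uniform in $\mathbb F\setminus\{0\}$.

**Product task.** Take mask polynomials $\rho_g,\sigma_g,\tau$. Verifier $i$ reports

$$h_i=\sum_{g=1}^m\lambda^g\Big[\big(a_g(w)+\rho_g(\alpha_i)\big)\big(b_g(w)+\sigma_g(\alpha_i)\big)-c_g(w)\Big]+\tau(\alpha_i). \tag{3}$$

She uses $m$ nonscalar multiplications and one output. Thus $\kappa=m+1$ and $d=2t$.

**Padded task.** Take mask polynomials $\rho_g,\tau_0,\dots,\tau_{t+1}$ and further independent masks $\nu_1,\dots,\nu_{t+1}\in\mathbb F^m$. Let $x_i\in\mathbb F^m$ have entries $x_{ig}=a_g(w)+\rho_g(\alpha_i)$. Verifier $i$ reports

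$$\begin{aligned}h_{i,0}&=\sum_{g=1}^m\lambda^g\big[x_{ig}\,b_g(w)-c_g(w)\big]+\tau_0(\alpha_i),\\ h_{i,j}&=\langle x_i,\nu_j\rangle+\tau_j(\alpha_i),\qquad j=1,\dots,t+1.\end{aligned}\tag{4}$$

She queries the entries of $x_i$, after which each reported value is an affine form. Thus $\kappa=m+t+2$ and $d=t$.

For both tasks, the first coordinate of the honest polynomial at $0$ is

$$\sum_{g=1}^m\lambda^g\big[a_g(w)b_g(w)-c_g(w)\big]. \tag{5}$$

The contract accepts if the decoded value of (5) is zero.

### 5.3. From Average Loss to Worst-Case Honesty

For a prior on $w$, let $1-\beta$ be the largest probability of an affine hyperplane in $\mathbb F^N$. Then $\beta>0$ exactly when the support affinely spans $\mathbb F^N$.

Valid transcripts alone can satisfy this condition. It is enough that every input has positive probability and that no gate computes an affine function of earlier coordinates. A gate that does can be removed from the circuit.

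**Theorem 3 (Flag-Free Rigidity).** *Consider linear queries and the decoding rule with $q\ge2\kappa+4$. Use either*

*(a) the product task, with $n\ge3t+2f+1$; or*

*(b) the padded task, with $n\ge2t+2f+1$.*

*The mechanism is complete and $(m/q)$-sound. Fix any prior on $w$, any coalition $|C|\le t$ and any malicious strategy. Honesty has utility zero, and every program $P$ satisfies*

$$u_C(P)\le-\min\{1,\beta(\kappa+1)\}\cdot\max_{w\in\mathbb F^N}\Pr\big[P(w,r,\lambda)\ne h_C(w,r,\lambda)\big]. \tag{6}$$

*The probability is over the masks, the seed and the coins of $P$. Hence the mechanism is $(t,f)$-strong-SCP for every prior, and rigid whenever $\beta>0$. In case (a), the same holds for nonscalar cost.*

The left side of (6) may involve only valid transcripts, while the maximum ranges over all transcripts. Strong-SCP holds even for a prior concentrated on one transcript. Thus nothing that the prover reveals before the masks are drawn can make a deviation profitable.

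The proof rests on a geometric property of the tasks. A *$k$-slice* is a set

$$E=\{(w,r):Lr+L'w=e\},$$

where $L$ has $k$ rows and they are linearly independent. Write $E_w=\{r:(w,r)\in E\}$. For a fixed seed, a set $S$ of verifiers and reports $z_S$, define

$$W(E,z_S)=\{w:\ h_S(w,r,\lambda)=z_S\text{ for all }r\in E_w\}.$$

**Lemma 1 (Tightness).** *For either task, let $1\le|S|\le t$ and let $E$ be a $k$-slice. If $k<|S|\kappa$, then $W(E,z_S)$ is empty. If $k=|S|\kappa$, then $W(E,z_S)$ is empty or an affine subspace.*

The first assertion says that work cannot be shared. The second says that a cheapest computation path is correct on an affine set of transcripts. If that set contains a spanning family of valid transcripts, it contains all the invalid ones too.

The proofs of Lemma 1 and Theorem 3 are deferred to Appendices A.3 and A.4.

## 6. Rigidity When Every Read Is Costly

Theorem 3 does not cover a verifier who economizes on memory reads. In that model, plain transcripts cannot work in general. For the single gate $w_2=w_1^2$, any read of $w_2$ can be replaced by reading and squaring $w_1$. Under a principal prior, some best response therefore never looks at the claim. We now let the prover post an encoding whose randomness plays the role of flags.

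**The test.** Fix distinct $\omega_1,\dots,\omega_m\in\mathbb F$ and let $Z(X)=\prod_g(X-\omega_g)$. Let $\hat a_w,\hat b_w,\hat c_w$ be the polynomials of degree below $m$ with values $a_g(w),b_g(w),c_g(w)$ at $\omega_g$.

A *proof string* $\pi\in\mathbb F^{N+3m}$ has four blocks: a transcript $w$ and the coefficients of three polynomials $p_1,p_2,p_3$ of degree below $m$. The honest prover sets

$$p_1=\hat a_w,\qquad p_2=\hat b_w,\qquad p_3=(\hat a_w\hat b_w-\hat c_w)/Z .$$

For a uniform seed $\lambda=(\xi,\gamma_1,\gamma_2)\in\mathbb F^3$, the test is

$$(p_1p_2-p_3Z-\hat c_w)(\xi)+\gamma_1(p_1-\hat a_w)(\xi)+\gamma_2(p_2-\hat b_w)(\xi)=0. \tag{7}$$

It depends on $\pi$ through one linear form per block. These forms are $p_1(\xi)$, $p_2(\xi)$, $p_3(\xi)$, and the linear part in $w$ of $(\hat c_w+\gamma_1\hat a_w+\gamma_2\hat b_w)(\xi)$. Let $\mu_j$ be the coefficient of $\pi_j$ in the form of its block, and let $J=\{j:\mu_j\ne0\}$.

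**The table.** Independently for each $j$, the prover draws polynomials $\phi_j^0,\phi_j^1$ of degree at most $t$, uniformly subject to $\phi_j^0(0)+\phi_j^1(0)=\pi_j$. He posts the table with entry $\phi_j^e(\alpha_i)$ in row $(j,e)$ and column $i$. Tables obtained in this way from valid transcripts are *valid*.

Any $t+1$ columns of an arbitrary table define a proof string: interpolate each row at $0$ and add the two halves. A table is *invalid* if none of these strings has a valid transcript.

**The task.** For each block and each $e\in\{0,1\}$, verifier $i$ reports $\sum_j\mu_j\,y_{(j,e),i}$, summed over that block. She reports eight symbols and reads $\kappa=2|J|$ cells. The contract uses the decoding rule with $d=t$. It evaluates the decoded polynomial at $0$, adds the two halves of each block, and accepts if (7) holds.

**Theorem 4.** *Consider memory reads, with $n\ge2t+2f+1$ and $q\ge4(N+3m)+4$. The mechanism is complete and $\eta$-sound for $\eta=\binom n{t+1}\,2m/q$. It is $(t,f)$-strong-SCP and rigid for every prior on valid transcripts, provided that the table is drawn as prescribed. Honest verifiers have utility zero.*

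The proof is deferred to Appendix A.5. Theorems 2, 3(b) and 4 together prove Theorem 1.

Theorem 4 also holds for circuit size, with the seed hard-wired and unary maps free. Charge one unit for each gate $\mathbb F^2\to\mathbb F$ and each nonconstant output. A circuit then costs at least the number of cells feeding its nonconstant outputs. The honest circuit attains equality, because its eight sums use disjoint cells.

## 7. Discussion

When verification is a program, paying for correct reports on valid proofs does not by itself buy security. We have shown that the tasks can be chosen so that it does, and we have found the exact number of verifiers required in two query models. Several questions remain.

1. Our guarantees concern best responses when the other non-malicious verifiers are honest. A committee that jointly fabricates a codeword is still paid, so the honest equilibrium is not unique.
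2. Theorem 2 assumes public task randomness and a contract with no access to the proof. Secretly assigned tasks may allow fewer verifiers. For nonscalar cost, we do not know whether $3t+2f+1$ is optimal.
3. The flag-free mechanisms use $O(tm)$ public random symbols, and the table has $O(n(N+m))$ cells. Reducing these overheads and handling floating-point noise would both matter for decentralized AI.

## Appendix A. Deferred Proofs

Utility is an average over seeds and over a program's own coins. A best response therefore uses only trees that are optimal for their seed.

### A.1. Proof of Proposition 1

Consider an optimal tree. Suppose that some node is reached by no instance in the prior's support, and take a shallowest such node. Its parent is reached with positive probability, and every supported instance reaching the parent moves to the other child. Replacing the parent by that child's subtree preserves all reports on the support and lowers the expected cost. This contradicts optimality. Hence every leaf is reached by a valid instance. ∎

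### A.2. Proof of Theorem 2

Partition the verifiers into possibly empty sets $A,B,M_1,M_2$ with $|A|,|B|\le t$ and $|M_1|,|M_2|\le f$. Name $A$ and $B$ so that their expected honest costs satisfy $\kappa_A\ge\kappa_B$.

We construct a random function $\psi$. Independently for each seed $\lambda$ and each vector $v$ of reports for $B$, draw $\psi(\lambda,v)$ from the prior conditioned on $h_B(\cdot,\lambda)=v$. If this event has probability zero, use any fixed instance in the support. Set

$$y'=\psi\big(\lambda,h_B(y,\lambda)\big).$$

The instance $y'$ is always valid. If $y$ is drawn from the prior, then $h_B(y',\lambda)=h_B(y,\lambda)$. Moreover, $y$ and $y'$ are i.i.d. given $\lambda$ and this common value. Hence $(\lambda,y,y')$ and $(\lambda,y',y)$ have the same distribution. We omit $\lambda$ from now on.

Let $R_A=\sum_{i\in A}R_i$, and define

$$\begin{aligned}U_1&=\mathbb E\,R_A\big(h_A(y),h_B(y),h_{M_1}(y'),h_{M_2}(y)\big),\\ U_2&=\mathbb E\,R_A\big(h_A(y),h_B(y),h_{M_1}(y),h_{M_2}(y')\big).\end{aligned}$$

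Name $M_1$ and $M_2$ so that $U_2\ge U_1$. Let $M_1$ be malicious and report $h_{M_1}(y')$. Averaged over $\psi$, honesty gives $A$ the utility $U_1-\kappa_A$.

Let $P_A$ run the honest programs of $B$, compute $y'$, and report $h_A(y')$. Averaged over $\psi$, its reward is

$$\mathbb E\,R_A\big(h_A(y'),h_B(y'),h_{M_1}(y'),h_{M_2}(y)\big)=U_2,$$

by exchanging $y$ and $y'$. Its average utility is therefore $U_2-\kappa_B\ge U_1-\kappa_A$. Fix a value of $\psi$ for which $P_A$ does at least as well as honesty. By strong-SCP, $P_A$ is then a best response.

Let $P_B$ run the honest programs of $B$ and report $h_B(y')$. On the prior's support it has the honest cost and the honest reports. It is thus also a best response.

Now let $y$ be any instance. Under these strategies, the report profile agrees with $h(y')$ outside $M_2$. Since $y'$ is valid, completeness forces acceptance.

If the mechanism is rigid, the same profile also agrees with $h(y)$ outside $M_1$. Taking $y$ invalid shows that the mechanism is not sound. ∎

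### A.3. Proof of Lemma 1

Let $s=|S|$ and suppose that $w_0\in W(E,z_S)$. Put $U=\ker L$. Choose $r_0\in E_{w_0}$ and a linear map $T$ with $LT=-L'$. The points of $E$ are

$$(w_0+v,\ r_0+Tv+u),\qquad v\in\mathbb F^N,\ u\in U. \tag{8}$$

At $v=0$ the reports are constant in $u$. They have degree at most two in $r$, and $q\ge3$. Restricting to lines shows that their quadratic parts in $r$ vanish on $U$.

Since $s\le t$, the values of a mask polynomial at $(\alpha_i)_{i\in S}$ are linearly independent forms in $r$. Write $\rho_{ig}=\rho_g(\alpha_i)$ and $\sigma_{ig}=\sigma_g(\alpha_i)$ for $i\in S$. Define the surjective linear map $\Pi$ by $\Pi r=(\rho,\sigma)$ for the product task and $\Pi r=(\rho,\nu)$ for the padded task.

Each report has $\kappa-m$ coordinates. Along $\ker\Pi$, the reports of $S$ change only through their $\tau$ terms. These terms are $s(\kappa-m)$ independent forms on $\ker\Pi$, and they must vanish on $U\cap\ker\Pi$. Therefore

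$$k=\operatorname{codim}U\ \ge\ \operatorname{codim}\Pi(U)+s(\kappa-m). \tag{9}$$

**Product task.** Let $Q_i=\sum_g\lambda^g\rho_{ig}\sigma_{ig}$, with polar form $B_i(x,x')=Q_i(x+x')-Q_i(x)-Q_i(x')$. Each $Q_i$, and hence each $B_i$, vanishes on $\Pi(U)$.

The form $\sum_iB_i$ is nondegenerate on $\mathbb F^{2sm}$, and $\Pi(U)\subseteq\Pi(U)^\perp$ with respect to it. Thus $\operatorname{codim}\Pi(U)\ge sm$, and (9) gives $k\ge s\kappa$.

Suppose that $k=s\kappa$. Then $\Pi(U)=\Pi(U)^\perp$. In the coordinates (8), the vector of all factors in (3) equals a constant plus $\Delta v+\Pi u$, for some linear map $\Delta$. Expanding gives

$$h_i=z_i+\ell_i(v)+Q_i(\Delta v)+B_i(\Delta v,\Pi u),$$

with $\ell_i$ linear. There is no term in $u$ alone, because $h_i=z_i$ at $v=0$.

If the reports are constant in $u$ at some $v$, summing over $i$ gives $\Delta v\in\Pi(U)^\perp=\Pi(U)$. Conversely, if $\Delta v\in\Pi(U)$, the last two terms vanish for every $i$. Hence

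$$W(E,z_S)=w_0+\{v:\ \Delta v\in\Pi(U),\ \ell_i(v)=0\text{ for all }i\in S\},$$

which is an affine subspace.

**Padded task.** Every form $\langle\rho_i,\nu_j\rangle$ vanishes on $\Pi(U)$. For an injection $\iota:S\to\{1,\dots,t+1\}$, consider $\sum_i\langle\rho_i,\nu_{\iota(i)}\rangle$. This form is nondegenerate in the $2sm$ variables that it uses.

The projection of $\Pi(U)$ onto those variables therefore has codimension at least $sm$. So $\operatorname{codim}\Pi(U)\ge sm$, with equality only if $\Pi(U)$ contains all directions of the unused vectors $\nu_j$. By (9), $k\ge s\kappa$.

Suppose that $k=s\kappa$. Since $s\le t$, each $\nu_j$ is unused by some injection. Hence $\Pi(U)$ contains the subspace $\{\rho=0\}$, and equals it by dimension.

In the coordinates (8), $x_i$ is then a constant plus $\Delta_iv$. Similarly, $\nu_j$ is a constant plus $\Gamma_jv+\nu_j(u)$. Here $\Delta_i,\Gamma_j$ are linear, and $\nu_j(u)$ ranges over all of $\mathbb F^m$. Expanding (4) gives

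$$\begin{aligned}h_{i,0}&=z_{i,0}+\ell_{i,0}(v)+\langle\Delta_iv,\Gamma_0v\rangle,\\ h_{i,j}&=z_{i,j}+\ell_{i,j}(v)+\langle\Delta_iv,\Gamma_jv+\nu_j(u)\rangle\qquad(j\ge1),\end{aligned}$$

for linear maps $\Gamma_0$ and $\ell_{i,j}$. Constancy in $u$ is equivalent to $\Delta_iv=0$ for all $i$. Hence

$$W(E,z_S)=w_0+\{v:\ \Delta_iv=0,\ \ell_{i,j}(v)=0\text{ for all }i,j\},$$

which is again an affine subspace. ∎

### A.4. Proof of Theorem 3

Condition (2) holds in both cases. By (D1), honesty has utility zero, and the contract recovers (5) whenever at most $f$ reports are altered. For valid $w$ this value is zero. For invalid $w$ it is a nonzero polynomial in $\lambda$ with at most $m-1$ nonzero roots. The soundness error is thus at most $(m-1)/(q-1)\le m/q$.

To prove (6), fix the seed and a deterministic tree, and let $s=|C|$.

**Loss at a leaf.** Fix $w$ and a leaf that is reached for some $r$. Let $D$ be its depth, and let $k\le D$ be the rank of the $r$-parts of its queries. Given the leaf, $r$ is uniform on an affine subspace of codimension $k$.

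Let $S\subseteq C$ be the members whose reports are right on this whole subspace. Lemma 1, applied with $L'=0$, gives $k\ge|S|\kappa$. For each other member, some coordinate of the error is a nonzero polynomial of degree at most two on the subspace. By the Schwartz–Zippel lemma, her report is right with probability at most $2/q$.

By (D3), the coalition's conditional expected loss, meaning the negative of its utility, is at least

$$(D-k)+(k-|S|\kappa)+(s-|S|). \tag{10}$$

All three terms are nonnegative integers.

**Types of leaves.** Call a leaf *tight* if $D=k=s\kappa$. This property does not depend on $w$. At any other leaf, (10) is at least $1$.

The inputs reaching a tight leaf form an $s\kappa$-slice $E$. Such a leaf is reached with probability $q^{-s\kappa}$ for *every* $w$. Let $z_C$ be its reports, and call it *perfect* if $W(E,z_C)=\mathbb F^N$.

Consider a tight leaf that is not perfect. By Lemma 1, $W(E,z_C)$ lies in an affine hyperplane, so $w$ falls outside it with prior probability at least $\beta$. For such $w$ we have $|S|<s$, and (10) is at least $\kappa+1$.

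**Conclusion.** Let $p_{\rm tight}$ and $p_{\rm perf}$ be the probabilities of reaching a tight leaf and a perfect leaf. Neither depends on $w$. The expected loss is at least

$$(1-p_{\rm tight})+\beta(\kappa+1)(p_{\rm tight}-p_{\rm perf})\ \ge\ \min\{1,\beta(\kappa+1)\}\,(1-p_{\rm perf}).$$

On every transcript, valid or not, the tree misreports with probability at most $1-p_{\rm perf}$. Averaging over the seed and the program's coins proves (6).

If $\beta>0$, a best response has utility zero and so never misreports. Every mask vector and every seed has positive probability, which gives rigidity.

Finally, the nonscalar cost of a program is at least the cost of its simulating tree. The two are equal for the honest product program. The claims for case (a) therefore carry over. ∎

### A.5. Proof of Theorem 4

**Completeness and soundness.** On a valid table, the honest reports lie on a polynomial of degree at most $t$. Completeness and zero honest utility follow from (D1).

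Suppose that an invalid table is accepted after at most $f$ reports are altered. The decoded polynomial agrees with at least $n-2f\ge t+1$ unaltered reports. Choose a set $G$ of $t+1$ of these verifiers. By linearity, the contract has applied (7) to the string $\pi^G$ interpolated from their columns.

For fixed $G$, the string $\pi^G$ does not depend on the seed, and its transcript $w$ is invalid. The left side of (7) is a polynomial in $(\xi,\gamma_1,\gamma_2)$ of degree at most $2m$. If it were zero, we would have $p_1=\hat a_w$ and $p_2=\hat b_w$, and evaluating at each $\omega_g$ would give (1). So it is nonzero, and $\pi^G$ passes with probability at most $2m/q$. A union bound over $G$ proves soundness.

**Loss at a leaf.** Fix the seed, an honest string $\pi$, and a deterministic tree for a coalition $C$ with $|C|\le t$. Condition on a leaf of positive probability. The table is then uniform on an affine subspace. Its pairs of rows remain independent across $j$, because each query reads one cell.

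Let $S\subseteq C$ be the members whose reports are right on this whole subspace. Each reported symbol is a sum of terms from distinct, independent pairs, and such a sum is constant only if every term is. So for $i\in S$ and $j\in J$, both cells of column $i$ in pair $j$ are determined at the leaf.

We use two properties of a pair $(\phi_j^0,\phi_j^1)$.

1. Given one entire row, any $t$ cells of the other row are jointly uniform.
2. Any $t+1$ cells of one row and any $t$ cells of the other are jointly uniform.

The first holds because the given row fixes only the other row's constant term. The second follows from the first, since each row by itself is a uniform polynomial of degree at most $t$.

Suppose that fewer than $|S|$ cells were read in a row $(j,e)$ with $j\in J$. Some member of $S$ then has an unread cell in that row, and property 1 shows that it is undetermined. This is a contradiction, so the depth satisfies $D\ge2|J||S|=|S|\kappa$.

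If equality holds, exactly $|S|$ cells were read in each of these rows and none elsewhere. By property 2, every unread cell in these rows is undetermined. The cells read are therefore exactly those that the members of $S$ would read honestly.

Each member outside $S$ is right with probability at most $1/q$. By (D3), the conditional expected loss is at least

$$(D-|S|\kappa)+(|C|-|S|)\ge0 .$$

This proves strong-SCP.

**Rigidity.** Let $K$ be the set of cells read by the honest programs of $C$, and take any $\pi$ of positive prior probability. An optimal tree has zero loss at every leaf reached under $\pi$. On every honest table for $\pi$, it therefore reads exactly $K$ and reports honestly.

By property 2, these tables realize every assignment of values to $K$. An arbitrary table thus agrees on $K$ with one of them, and the tree follows the same path on both. The honest reports of $C$ also depend only on $K$. Hence the tree reports honestly on every table. ∎
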